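\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Sine}{\mathrm{Sine}_\beta}
\newcommand{\K}{\mathcal K}
\newcommand{\Y}{\mathcal Y}
\newcommand{\T}{\mathcal T}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{The criterion for Wigner--Dyson statistics of $A+UBU^{-1}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ and $B$ be deterministic real symmetric, Hermitian or selfdual
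Hermitian matrices, and let $U$ be Haar distributed on the corresponding
compact group. We prove that the levels of $A+UBU^{-1}$ near a given energy can
be rescaled to converge in distribution to the Wigner--Dyson point process if
and only if one explicit number $g$ tends to infinity. Nothing is assumed about
the spectra of $A$ and $B$. The number $g$ is a normalized Hessian determinant
of the action suggested by superbosonization. When it diverges, the number of
levels below the given energy is asymptotically Gaussian with variance
$(\beta\pi^2)^{-1}\log g$. The limit process is identified by the loop equation
theorem of Bourgade and Huang.
\end{abstract}
Pacs: 02.10.Yn, 05.45.Mt

\section{Introduction}

This paper is about the universality of level statistics in non-Gaussian
invariant ensembles, the application for which the superbosonization formula
\cite{Sommers,LSZ} was designed. Every invariant ensemble is a mixture of orbits
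$UBU^{-1}$, and on one orbit the levels do not fluctuate. The basic question is
therefore when the sum of such a matrix and a second matrix $A$ has
Wigner--Dyson statistics. Mandt and Zirnbauer \cite{MZ} approached it by
combining superbosonization with free probability. Using the local law of
\cite{BES}, Che and Landon \cite{CL} proved bulk universality for unitary and
orthogonal symmetry, when $A$ and $B$ are bounded and have sufficiently regular
limiting spectra. Other work treats the edge \cite{JP}, mesoscopic fluctuations
\cite{BSX} and small Gaussian perturbations \cite{LSY}. These results give
sufficient conditions. Here I give a condition which is necessary and
sufficient, for arbitrary deterministic $A$ and $B$ and all three symmetry
classes. It concerns convergence in distribution of the point process;
convergence of correlation functions is not claimed.

In the supersymmetry method one passes to a small matrix of invariants and
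expands about a manifold of saddle points. The modes along the manifold give the
universal answer, provided that the other modes are frozen. The result below
makes this proviso exact: universality holds precisely when the properly
normalized Hessian diverges, however slowly.

The proof uses no Grassmann integrals. It keeps the idea of a small matrix of
invariants, here the $2\times2$ partial trace of a matrix $Q$ with $Q^2=1$. This
matrix comes from Haagerup's factorization of the resolvent of a free sum
\cite{Haagerup}. It is controlled by Brownian motion on the group, as in
Voiculescu's liberation process \cite{Voiculescu} and in \cite{CL}, together with
the method of characteristics \cite{SW,AL}. The resulting estimates are a form
of eigenstate thermalization \cite{CES}, uniform in $A$ and $B$. They lead to
loop equations, which determine the limit by \cite{BH}; this last route was taken
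for polynomials of Wigner matrices in \cite{GHW}. Necessity follows from a
central limit theorem of the type found by Gustavsson \cite{Gustavsson} for the
GUE.

\section{Universality criterion}

Let $A,B$ be deterministic Hermitian $N\times N$ matrices and
$H=A+UBU^{-1}$ with $U$ Haar distributed. For the orthogonal group $O_N$
($\beta=1$) the matrices $A,B$ are real. For the unitary group $U_N$ ($\beta=2$)
there is no restriction. For the unitary symplectic group $USp_N$ ($\beta=4$,
$N$ even) they are selfdual. The levels $e_1,\dots,e_{N'}$ are the eigenvalues of
$H$, with each Kramers pair counted once. Thus $N'=N$ for $\beta=1,2$ and
$N'=N/2$ for $\beta=4$. Let $\N(E)$ be the number of levels $\le E$. The bulk
limit of the Gaussian ensemble of the same symmetry, with density $1/\pi$, is
denoted by $\Sine$.

Write $\av M=N^{-1}\Tr M$ and $m_A(\omega)=\av{(A-\omega)^{-1}}$. A
\emph{saddle point} at the real energy $E$ is a pair $\omega_1,\omega_2$ in the
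open upper half plane $\C_+$ with
\begin{equation}\label{saddle}
 m_A(\omega_1)=m_B(\omega_2)=\frac1{E-\omega_1-\omega_2}=:m .
\end{equation}
Put $\Gamma_j=\im\omega_j$, $X_A=m^{-1}(A-\omega_1)^{-1}-1$,
$X_B=m^{-1}(B-\omega_2)^{-1}-1$, and
\begin{equation}\label{g}
 g=4N|m|^2\,\Gamma_1\Gamma_2\,\bigl|1-\av{X_A^2}\av{X_B^2}\bigr| .
\end{equation}
If there is no saddle point, put $g=0$.

This is well defined. Unless $A$ is a scalar, the function
$h_A(\omega)=E-\omega-1/m_A(\omega)$ maps $\C_+$ to itself. Equation
(\ref{saddle}) says $\omega_2=h_A(\omega_1)$ and $\omega_1=h_B(\omega_2)$, and we
have $h_A'(\omega_1)=\av{X_A^2}$. If there are two saddle points, then
$h_B\circ h_A$ is the identity and (\ref{g}) vanishes at each of them.

All limits below are taken along an arbitrary sequence of triples $(A,B,E)$ in a
fixed symmetry class.

\begin{theorem}\label{main}
Let $\eta>0$ be any deterministic sequence of scales. The point process
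$\sum_j\delta_{(e_j-E)/\eta}$ converges in distribution, for the vague topology,
to $\Sine$ if and only if
\[
 g\to\infty\qquad\text{and}\qquad N'\eta\,\im m\to1 .
\]
\end{theorem}

\begin{theorem}\label{clt}
If $g\to\infty$, there are deterministic numbers $\N_0$ such that
$(\N(E)-\N_0)/\sqrt{\log g}$ converges in distribution to a centered Gaussian of
variance $1/(\beta\pi^2)$.
\end{theorem}

Some comments on $g$ are in order. Equations (\ref{saddle}) are the
subordination equations of the free convolution of the two spectral
distributions. They are also the critical point equations of
\[
 \log(\omega_1+\omega_2-E)-\av{\log(\omega_1-A)}-\av{\log(\omega_2-B)} .
\]
This is the action to which superbosonization formally leads, the first term
coming from the power of the superdeterminant. Its Hessian determinant is
$-m^4(1-\av{X_A^2}\av{X_B^2})$.

This factor cannot be dropped from (\ref{g}). If $A$ and $B$ are traceless with
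eigenvalues $\pm1$ and $E=2\cos\gamma$, then $g=2N|\sin2\gamma|$. At $E=0$ the
limiting density is smooth and positive, but $g=0$, and indeed the spectrum is
symmetric about this point.

In two standard situations the criterion is explicit.

\begin{corollary}\label{cor}
Let $N\to\infty$ with $E$ fixed.

(i) Suppose that the spectral distributions of $A$ and $B$ converge weakly to
probability measures, one of which has at least three points in its support, and
that (\ref{saddle}) has a solution in $\C_+^2$ for the limits. Then $g\asymp N$,
so the rescaled levels converge to $\Sine$.

(ii) Suppose that the spectral distribution of $B$ converges to $\delta_0$, and
that there is $m_0\in\C_+$ with $m_A(z)\to m_0$ whenever $z\to E$ and
$N\im z\to\infty$. Then the levels near $E$ can be rescaled to converge to
$\Sine$ if and only if the eigenvalues $b_j$ of $B$ satisfy
\[
 \mathfrak h:=\min_{t\in\mathbb R}\sum_j\min\{(b_j-t)^2,1\}\to\infty .
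\]
\end{corollary}

If $A,B$ are random and independent of $U$, and $g\to\infty$ in probability, then
conditioning shows that the points $N'\im m\,(e_j-E)$ still converge to $\Sine$.
This covers every invariant ensemble with an independent source. Necessity is a
statement about deterministic $A,B$ only, as one sees from $B=0$ and Gaussian
$A$.

\section{Proof}

Two facts about $\Sine$ are quoted. First, it is translation invariant, and its
number of points in $[0,L]$, centered and divided by $\sqrt{\log L}$, converges
to a Gaussian of variance $2/(\beta\pi^2)$ as $L\to\infty$ \cite{CoL,KVV}.

Second, let $F$ be a random Nevanlinna function, extended by
$F(\bar w)=\overline{F(w)}$, whose representing measure is integer valued. Put
$F[w,w']=(F(w)-F(w'))/(w-w')$. Suppose that all moments of $F(w)$ are finite and
that
\begin{equation}\label{BHeq}
 \E\Bigl[\Bigl(\tfrac{2-\beta}\beta F'(w)+F(w)^2+1\Bigr)\psi
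 +\tfrac2\beta\sum_j\frac{\partial\psi}{\partial F(w_j)}\,
 \partial_{w_j}F[w,w_j]\Bigr]=0
\end{equation}
for all nonreal $w,w_j$ and all finite products $\psi=\prod_jF(w_j)$, including
$\psi=1$. Then the measure is $\Sine$ \cite[Theorem 1.5]{BH}. Locally uniform
limits preserve this class of functions, and the measures then converge vaguely
\cite[Lemma 2.1]{BH}.

\subsection{The matrix $Q$}

Constants are absolute unless stated otherwise. We use the operator norm
$\|M\|$, the Hilbert--Schmidt norm $\|M\|_{\HS}$, and
$\|M\|_2=N^{-1/2}\|M\|_{\HS}$. On $2\times2$ matrices the trace is $\tr$, the
Euclidean norm is $|\cdot|$, and $\sigma_1,\sigma_3$ are Pauli matrices. Matrices
of size $2$ and of size $N$ both act on $\C^2\otimes\C^N$.

Let $\varsigma=1,0,-1$ for $\beta=1,2,4$, and let $M^\flat$ be the transpose for
$\beta=1$ and the dual for $\beta=4$. The Lie algebra has an orthogonal basis
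$T_i$ with $\|T_i\|_{\HS}^2=1+|\varsigma|$, and
\begin{equation}\label{casimir}
 \sum_iT_iMT_i=-N\,\T[M],\qquad \T[M]=\av M-\varsigma N^{-1}M^\flat .
\end{equation}
On matrices of size $2N$, the operations $\av\cdot$, $\flat$ and $\T$ act on each
of the four blocks. Then $\flat$ preserves $\|\cdot\|_2$, changes $\|\cdot\|$ by a
bounded factor, and satisfies $\Tr M^\flat M'=\Tr MM'^\flat$.

Assume $g>0$. Choose $c\ge0$ and $\vartheta\in\C$ with
$|\vartheta|^2=\Gamma_1/\Gamma_2$ and
$2\Gamma_2c\vartheta=\Gamma_1-\Gamma_2+i\re(1/m)$, and set
$x=\vartheta X_A$, $y=\vartheta^{-1}UX_BU^{-1}$. These are normal matrices with
$\av x=\av y=0$. The identity $\im(A-\omega_1)^{-1}=\Gamma_1|A-\omega_1|^{-2}$ and
its analog for $B$ become
\begin{equation}\label{circle}
 |x+c|^2=|y-c|^2=r^2,\qquad r^2=1+c^2=\frac1{4|m|^2\Gamma_1\Gamma_2}.
\end{equation}
In particular $\|x\|_2=\|y\|_2=1$. With
\[
 a=\av{x^2},\qquad b=\av{y^2},\qquad \Delta=|1-ab|\le2,\qquad g_0=N/r^2
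\]
we have $g=g_0\Delta$. We shall use the matrices $f_0=x$ and
\begin{align*}
 f_1&=(x+c)(x-ax^*)=x^2+c(1+a)x-a,\\
 f_2&=(y-c)(y-by^*)=y^2-c(1+b)y-b .
\end{align*}
From $(x+c)x^*=1-cx$ one finds
\begin{equation}\label{f}
 \av{f_1}=\av{x^*f_1}=0,\qquad \|f_1\|_2^2=r^2(1-|a|^2)\le2r^2\Delta ,
\end{equation}
and likewise for $f_2$ and $y$.

For any pair $x,y$ with $1-xy$ invertible, define
\[
 G=\begin{pmatrix}1&-y\\-x&1\end{pmatrix}^{-1},\qquad Q=(2G-1)\sigma_3,\qquad
 \Phi=\log\det(1-xy),
\]
and $W=Q-\sigma_3$, $V=Q_{11}+Q_{22}=2(G_{11}-G_{22})$. The matrix $Q$ equals $+1$
on $\mathcal L_1=\operatorname{ran}\binom1x$ and $-1$ on
$\mathcal L_2=\operatorname{ran}\binom y1$. The matrix of invariants is
\[
 \av W=2\begin{pmatrix}k&-p\\q&-k\end{pmatrix},\qquad
 k=\av{G_{12}x},\quad p=\av{G_{12}},\quad q=\av{G_{21}} .
\]
If $x^\flat=x$ and $y^\flat=y$, as always for $\beta=1,4$, then $Q^\flat=Q-V$ and
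$V^\flat=-V$. So $V$ lies in the complexified Lie algebra.

Moving the two subspaces to $(1+\Y)\mathcal L_1$ and $(1-\Y)\mathcal L_2$
conjugates $Q$ by $1+\Y Q$. The result is
\begin{equation}\label{moebius}
 Q'=(Q+\Y)(1+\Y Q)^{-1}=Q+(\Y-Q\Y Q)(1+\Y Q)^{-1}.
\end{equation}
An infinitesimal motion $Y$ of $\mathcal L_1$ alone (upper signs) or of
$\mathcal L_2$ alone (lower signs) changes $Q$ by
\begin{equation}\label{oneside}
 \pm\tfrac12(1\mp Q)Y(1\pm Q)=\pm\tfrac12(Y-QYQ)+\tfrac12[Y,Q].
\end{equation}
Let $D_T$ be the derivative along $U\mapsto e^{uT}U$ at $u=0$, and $D_i=D_{T_i}$.
Direct differentiation, followed by (\ref{oneside}) and (\ref{casimir}), gives
\begin{equation}\label{laplace}
 D_T\Phi=-\tfrac12\Tr TV,\qquad
 \sum_iD_i^2\Phi=\frac{N^2}4\bigl(\tr\av Q^2-2\bigr)+\frac\varsigma4\Tr V^2 .
\end{equation}

To connect this with $H$, let $z=E+w/(N\im m)$. Let $x_w$ be $x$ with $A$ replaced
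by $A-(z-E)$, keeping $\omega_1,m,\vartheta$ fixed. This is defined for
$|w|<g_0/4$, since $\im m=|m|^2(\Gamma_1+\Gamma_2)$. By (\ref{saddle}),
\begin{equation}\label{factor}
 m\,(1+\vartheta y)(H-z)(1+x_w/\vartheta)=1-yx_w .
\end{equation}
Put $J=\sigma_3-c\sigma_1$, so that $J^2=r^2$, and let $\Pi$ be the orthogonal
projection on $(1,1/\bar\vartheta)^T$. Using $1+c\vartheta=i/(2m\Gamma_2)$ one
checks that
$m\bigl(\begin{smallmatrix}-1&-1/\vartheta\\ \vartheta&1\end{smallmatrix}\bigr)
=-2i\im m\,J\Pi$. Write $Q_w,W_w,V_w,\Phi_w$ for the pair $(x_w,y)$. The
definition of $x_w$ and the inverse of (\ref{factor}) then give
\begin{gather}
 \operatorname{ran}\tbinom1{x_w}=\bigl(1-2iwN^{-1}J\Pi\bigr)\mathcal L_1,
 \label{shift}\\
 F(w):=\frac{\av{(H-z)^{-1}}-\re m}{\im m}=i+i\tr\bigl(J\Pi\av{W_w}\bigr).
 \label{Fdef}
\end{gather}

\subsection{The flow}

Let $n_*$ exceed a large absolute constant and assume $g\ge n_*^8$. Put
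\[
 \theta=n_*/N,\quad t_*=1-\theta,\quad d=c\theta/t_*,\quad
 \alpha=\bigl(r^2-(c+d)^2\bigr)^{-1/2},
\]
and for $s<0$
\begin{gather*}
 x_s=t(x-d),\qquad y_s=t(y+d),\qquad t=\alpha e^s,\\
 \eps=\sinh|s|,\qquad \lambda=\coth|s|,\qquad R=r/\eps,\qquad n=N\lambda/R^2 .
\end{gather*}
Time runs from $s_0$, where $\eps=K_0r$ with a large absolute constant $K_0$, to
$s_*$, where $t=t_*$. Since $e^{2s_*}=1-r^2(1-t_*^2)$, the final value of $\eps$
is $\eps_*=r^2\theta\,(1+O(n_*/g))$. Hence $\eps_*/\Delta\asymp n_*/g$ is small,
$\alpha=1+O(\eps_*)$, $rd\lesssim\eps_*$ and $n(s_*)\asymp n_*$. Moreover
\[
 \dot\eps=-\lambda\eps,\qquad \dot n=-(\lambda+1/\lambda)\,n,\qquad
 n\lambda\ge g_0,\qquad \eps t\asymp1/\lambda .
\]
In particular $\int\lambda n^{-1/8}ds\lesssim1$. In this subsection
$G,Q,W,V,\Phi$ refer to $(x_s,y_s)$.

Let $J_s=\sigma_3\cosh s-\alpha(c+d)\sigma_1$. By (\ref{circle}), the Hermitian
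form $J_s-\eps$ vanishes on $\mathcal L_1$ and $J_s+\eps$ vanishes on
$\mathcal L_2$. So these subspaces are complementary, and
\begin{equation}\label{ward}
 J_sQ+Q^*J_s=\eps(1+Q^*Q).
\end{equation}
Equivalently, $(J_s-\eps Q)/(\alpha r)$ is unitary. Thus (\ref{ward}) also holds
with $Q$ and $Q^*$ exchanged. With $\Lambda=R|\av W|/\lambda$ we obtain
\begin{equation}\label{apriori}
 \|Q\|\lesssim R,\qquad \av{Q^*Q},\ \av{QQ^*}=2\lambda-1+O(\lambda\Lambda).
\end{equation}

Now let $dT=(2N)^{-1/2}\sum_iT_i\,d\beta_i$, where the $\beta_i$ are independent
Brownian motions independent of $U$. From time $s_0$ on, conjugate $x$ by $U_1$
and $y$ by $U_2$, where $dU_1=-dT\circ U_1$ and $dU_2=dT\circ U_2$ in the
Stratonovich sense, and $U_1(s_0)=U_2(s_0)=1$. The relative rotation
$U_1^{-1}U_2U$ is Haar distributed at each time. The subspaces move as in
(\ref{moebius}) with $\Y=-dT-\frac12\sigma_3\,ds$. Since
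$dT\,M\,dT=-\frac12\T[M]\,ds$, the It\^o equations are
\begin{align}
 dQ&=Q\,dT\,Q-dT+\tfrac12\bigl[(1-\varsigma/N)Q-\sigma_3-Q\,\Xi\,Q\bigr]ds,
 \label{dQ}\\
 d\Phi&=-\Tr(V\,dT)+\tfrac14\bigl[N\tr\av W^2+\varsigma\av{V^2}\bigr]ds,
 \label{dPhi}
\end{align}
where $\Xi=\av W-\varsigma Q^\flat/N$.

Let $Z_j$ and $\ell_j$ be the derivatives of $Q$ and $\Phi$ when $x$ is varied in
the direction $f_j$ ($j=0,1$), or $y$ in the direction $f_2$. Let $\tau$ be the
first time at which $\Lambda\ge n^{-3/4}$. We write $\xi\prec\xi_0$ for
$\E[|\xi|^21_{\tau>s}]\lesssim\xi_0^2$.

\begin{proposition}\label{flow}
Let $\phi_0=\sqrt\lambda$ and $\phi_1=\phi_2=r\sqrt\Delta$. Then
$\PP(\tau\le s_*)\lesssim n_*^{-1/4}$, and for $s_0\le s\le s_*$
\[
 \|Z_j\|_2\prec\lambda\phi_j,\qquad
 r|\av{Z_j}|\prec n^{-1/8}\sqrt\lambda\,\phi_j,\qquad
 |\ell_j|\prec n^{1/8}\sqrt\lambda\,\phi_j .
\]
\end{proposition}

For the proof we drop the index $j$. We follow $S=\|Z\|_2^2$, the matrix
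$\mathcal D=R\av Z$, and the linear map $\mathcal C:\sigma\mapsto\av{Q^*\sigma Z}$
on $2\times2$ matrices, with its Euclidean norm.

\emph{Initial values.} Let $M$ be a product of $l$ functions of $A$ alternating
with $l$ functions of $UBU^{-1}$. Suppose that one factor has $\|\cdot\|_2\le1$
and all others have $\|\cdot\|\le1$. If $\varphi(M)$ is the trace computed for
free variables, then
\begin{equation}\label{free}
 \E|\av M-\varphi(M)|^2\le C^lN^{-2}.
\end{equation}
Indeed, the Poincar\'e inequality on $SO_N$, $SU_N$ or $USp_N$ gives the variance
$O(l^2/N^2)$. Invariance of the Haar measure expresses $\E\av M$, up to $O(l/N)$,
as a signed sum of terms $\E\av{M'}\av{M''}$ over the $2l-1$ ways of cutting $M$
at a letter $U^{\pm1}$ into two shorter words. The free trace obeys the same
recursion exactly; see \cite{AGZ} for these standard facts. So the largest error
$\delta_l$ of the expectation satisfies
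$\delta_l\le C\sum_{i<l}\delta_i+Cl^3/N$, which proves (\ref{free}).

At $s_0$ we have $\|x_s\|,\|y_s\|=O(1/K_0)$, so we may expand in powers of
$x_s,y_s$ and sum (\ref{free}). Putting $d=0$ changes each letter by
$td\lesssim n_*/N$ and makes all letters centered. Alternating words in centered
free variables have trace zero. Two such words are orthogonal unless they have
the same pattern, in which case their scalar product factorizes over the letters.
Hence, in $L^2(\PP)$ at time $s_0$,
\begin{equation}\label{initial}
 |\Phi|\lesssim n_*,\qquad |\ell|+N|\av Z|\lesssim n_*t\|f\|_2,\qquad
 |\mathcal C|\lesssim t^2\delta_{j0}+\frac{n_*}Nt\|f\|_2 ,
\end{equation}
where (\ref{f}) was used. Also $S\lesssim t^2\|f\|_2^2$.

\emph{Evolution.} Differentiation of (\ref{dQ}) gives
\[
 dZ=Z\,dT\,Q+Q\,dT\,Z
 +\tfrac12\bigl[(1-\varsigma/N)Z-Z\Xi Q-Q\Xi Z-Q\T[Z]Q\bigr]ds .
\]
Before $\tau$ we have $\|Q\|_2^2\lesssim\lambda$ and
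$R\|\Xi\|\lesssim\lambda n^{-3/4}$, because $R^2/N=\lambda/n$. By Cauchy--Schwarz
and (\ref{apriori}), the maps $\mathcal B\sigma=\av{Q^*\sigma Q}$ and
$\mathcal B'\sigma=\av{Q\sigma Q}$ have operator norm at most
$2\lambda-1+C\lambda n^{-3/4}$. It\^o's formula gives the drifts
\begin{align*}
 S:\quad&S+\tfrac12\tr\bigl(\av{Z^*Z}\av{QQ^*}+\av{ZZ^*}\av{Q^*Q}\bigr)
 +\re\tr\av{Q^*Z}\av{QZ^*}\\
 &\qquad+O\bigl(\sqrt{\lambda S}\,|\mathcal D|+\lambda n^{-3/4}S\bigr),\\
 \mathcal C:\quad&\mathcal C+\tfrac12(\mathcal B\mathcal C+\mathcal C\mathcal B)
 +O\bigl(\lambda|\mathcal D|+\lambda n^{-3/4}\sqrt{\lambda S}\bigr),\\
 \mathcal D:\quad&\lambda\mathcal D+\tfrac12(1-\mathcal B')\mathcal D
 +O\bigl(\lambda n^{-3/4}\sqrt{\lambda S}\bigr).
\end{align*}
Every term not written out contains $\av Z$, $\Xi$ or $\varsigma/N$. It is
estimated with at most two factors in $\|\cdot\|_2$, always including the factors
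$Z$, and the others in operator norm. The martingale parts of $\mathcal C$ and
$\mathcal D$ have quadratic variation
$O(N^{-2}R^4S)\,ds=O(\lambda^2n^{-2}S)\,ds$. The entries of $\av{Q^*Z}$ and
$\av{ZQ^*}$ are sums of entries of $\mathcal C$, so the last trace in the first
line is $O(|\mathcal C|^2)$. The linear terms give each of the three quantities a
growth rate of at most $2\lambda+C\lambda n^{-3/4}$.

Set $u=\eps^2S$, $v_1=\eps^2|\mathcal C|^2/\lambda$,
$v_2=\eps^2|\mathcal D|^2/\lambda$ and $v=nv_1+n^{5/4}v_2$. Since
$n\eps^2/\lambda=g_0\eps^4$, these weights cancel the rate $2\lambda$. The
remaining drift of $u$ is at most $C\lambda(v_1+\sqrt{uv_2}+n^{-3/4}u)$. That of
$v$ is at most
\[
 C\lambda\bigl(n\sqrt{v_1v_2}+n^{1/4}\sqrt{uv_1}+n^{1/2}\sqrt{uv_2}
 +n^{-3/4}(u+v)\bigr).
\]
Therefore
\begin{equation}\label{gronwall}
 \operatorname{drift}u\le C\lambda\,(n^{-1/8}u+v/n),\qquad
 \operatorname{drift}v\le C\lambda\,n^{-1/8}(u+v).
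\end{equation}
At $s_0$ we have $n\asymp N$ and $\eps\asymp1/t\asymp r$. By (\ref{initial}),
$\E(u+v)$ is initially $O(g_0)$ for $j=0$ and $O(r^2\Delta)$ for $j=1,2$. By
Gronwall's inequality the same bounds hold for $\E[(u+v)1_{\tau>s}]$ at all times.
For $j=0$ the first inequality in (\ref{gronwall}) improves the bound on $u$ to
$O(1+g_0/n)=O(\lambda)$. In all cases
\[
 \sqrt u\prec\phi_j,\qquad \sqrt{v_2}\prec n^{-1/8}\phi_j .
\]
These imply the first two bounds of the proposition.

Differentiating (\ref{dPhi}), we see that before $\tau$ the process $\ell$ has
quadratic variation $O(S)\,ds$ and drift
\[
 O\bigl(n^{1/4}|\mathcal D|+\sqrt{\lambda S}\bigr)
 \prec n^{1/8}\eps^{-1}\sqrt\lambda\,\phi_j .
\]
We integrate, apply Doob's inequality, and use
$n_*\le g^{1/8}\lesssim(n\lambda)^{1/8}$ for the initial value. This gives
\begin{equation}\label{ellsup}
 \E\sup_{s'\le s\wedge\tau}|\ell_j(s')|^2\lesssim n^{1/4}\lambda\phi_j^2 ,
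\end{equation}
which contains the third bound.

\emph{The stopping time.} The three numbers $\ell_j$ determine $\av W$. We have
$k=-\ell_0/N-tdp$. In $G_{21}=x_s+x_sG_{12}x_s$ we take the trace and express
$x_s^2$ by $f_1,x_s,1$. This and the analogous step for $y$ yield
\begin{equation}\label{closure}
 \begin{aligned}
 q-t^2ap+tc(1+a)k&=-t\ell_1/N+O\bigl(td+t\eps_*|\av W|\bigr),\\
 p-t^2bq-tc(1+b)k&=-t\ell_2/N+O\bigl(td+t\eps_*|\av W|\bigr).
 \end{aligned}
\end{equation}
The determinant of this system for $p,q$ has modulus
$|1-t^4ab|\asymp\Delta+1/\lambda$. The coefficient of $k$ in the solution for $p$
is
\[
 tc\,\frac{1-t^2ab+(1-t^2)b}{1-t^4ab}=O(tr),
\]
and similarly for $q$. The terms $\eps_*|\av W|$ can be absorbed, because
$\eps_*/\Delta$ is small. Since $tr\gtrsim1$ and $n\Lambda=N\eps|\av W|/r$, we get
at all times
\[
 n\Lambda\lesssim\frac{|\ell_0|}\lambda
 +\frac{|\ell_1|+|\ell_2|}{r(1+\lambda\Delta)}+\frac{n_*}{1+\lambda\Delta}.
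\]
The last term is at most $n^{1/8}$, as $\lambda\Delta\ge g/n$. Consider a time
interval on which $n$ changes by a factor two. By (\ref{ellsup}), the supremum of
the right side over the times up to $\tau$ in this interval is $O(n^{1/8})$ in
$L^2$. At $\tau$ the left side is at least $n^{1/4}$. So $\tau$ lies in the
interval with probability $O(n^{-1/4})$. Summation over the intervals completes
the proof of Proposition~\ref{flow}.

\medskip
We record some algebraic consequences. Let
\[
 Y_+=\begin{pmatrix}c/2&1\\0&-c/2\end{pmatrix},\qquad
 Y_-=\begin{pmatrix}c/2&0\\1&-c/2\end{pmatrix}.
\]
The matrices $1,Y_+,Y_-$ span $\{Y:\tr JY=0\}$. Hence
\begin{equation}\label{span}
 \tr X=0\ \Longrightarrow\ JX=c_0+c_+Y_++c_-Y_-,\qquad
 |c_0|+|c_\pm|\lesssim r|X| .
\end{equation}
Suppose that $\eps\le\Delta$ and $r|\av W|\lesssim1$. The variations
$f_0,f_1,f_2$ are quadratic polynomials in $x$ or $y$. They are therefore the
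motions (\ref{oneside}) with
\[
 -Y=\tfrac12\sigma_3+O(\eps/r),\qquad Y_++aY_-+O(\eps),\qquad Y_-+bY_++O(\eps).
\]
The corrections come from conjugation with the maps $x\mapsto x_s$ and
$y\mapsto y_s$. The commutator $[Y,\av Q]$ is $O(1/r)$ in the first case and
$O(1)$ in the other two. Solving for $Y_\pm$ costs a factor $1/\Delta$. By
(\ref{apriori}) we obtain
\begin{equation}\label{eth}
 \begin{aligned}
 \|QY_\pm Q\|_2&\lesssim\Delta^{-1}\bigl(\|Z_1\|_2+\|Z_2\|_2+r\sqrt\lambda\bigr),\\
 |\av{QY_\pm Q}-Y_\pm|&\lesssim\Delta^{-1}\bigl(|\av{Z_1}|+|\av{Z_2}|+1\bigr),\\
 r|\av{Q\sigma_3Q}-\sigma_3|&\lesssim r|\av{Z_0}|+1 .
 \end{aligned}
\end{equation}
At $s=s_*$ we may replace $t$ by $1$ in (\ref{closure}), which gives in addition
\begin{equation}\label{eth1}
 |\tr Y_\pm\av W|\lesssim\Delta^{-1}\bigl((|\ell_1|+|\ell_2|)/N+\eps_*/r\bigr).
\end{equation}

\subsection{Sufficiency}

Let $g\to\infty$ with $n_*$ fixed. Here $Q,W,Z_j,\ell_j$ denote the values at
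$s=s_*$, regarded as functions of the Haar matrix $U$. Put
\[
 \mathfrak e=\frac1{\Delta^2}\sum_{j=1,2}\Bigl(\frac{r^4}{N^4}\|Z_j\|_{\HS}^2
 +\frac{r^4}{N^2}|\av{Z_j}|^2+\frac{r^2}{N^2}|\ell_j|^2\Bigr),\qquad
 \chi=\chi_0(\sqrt g\,\mathfrak e)\,\chi_0(r^2|\av W|^2).
\]
The smooth cutoff $\chi_0$ takes values in $[0,1]$, equals $1$ on $[0,1]$ and
vanishes beyond $2$. Since $\lambda\asymp g_0/n_*$, Proposition~\ref{flow} gives
$\E[\mathfrak e\,1_{\tau>s_*}]\lesssim1/g$. Hence
\begin{equation}\label{cutoff}
 \PP(\chi\ne1)\le Cn_*^{-1/4}+o(1),\qquad
 |D_T\chi|\le C\,\frac Nr\|T\|_{\HS}\,1_{\chi\ne1},
\end{equation}
with $C$ independent of $n_*$. For the second bound, note that
$\|Q\|_{\HS}\lesssim N/r$ on the support of $\chi$. Up to a common conjugation,
$2D_TQ=QTQ-T$ and $2D_TZ=ZTQ+QTZ$, while $2D_T\ell=-\Tr TZ$. These formulas bound
$|D_T\mathfrak e|$ by $C\mathfrak e\,(N/r)\|T\|_{\HS}$ and $r|D_T\av W|$ by
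$C(N/r)\|T\|_{\HS}$.

\begin{lemma}\label{transfer}
Uniformly on the support of $\chi$, and for $w,w'$ in compact subsets of
$\C\setminus\mathbb R$, we have $F(w)=O(1)$ and
\begin{align*}
 r^2\bigl(\tr\av{Q_w}^2-2\bigr)&=-2\bigl(F(w)^2+1\bigr)+o(1),\\
 r^2N^{-2}\Tr V_wV_{w'}&=-2F[w,w']+o(1).
\end{align*}
In this lemma and its proof the constants may depend on $n_*$ and on the compact
set.
\end{lemma}

To prove this, let $\K=QJ/N$, so that $\|\K\|_{\HS}=O(1)$. By (\ref{eth}) and
(\ref{eth1}),
\begin{equation}\label{small}
 \frac{r^2}{N^2}\|QY_\pm Q\|_{\HS}+\frac{r^2}N|\av{QY_\pm Q}-Y_\pm|
 +r|\tr Y_\pm\av W|=o(1).
\end{equation}
With (\ref{span}) this shows that $\|\K X\K\|_{\HS}$ and $N\av{\K X\K}$ are $o(1)$
for bounded $2\times2$ matrices $X$ with $\tr X=o(1)$.

By (\ref{ward}), $1-n_*\K$ is unitary up to $o(1)$ in operator norm. Put
$\zeta=-(iw+n_*)/2$. As $\re\zeta\ne-n_*/2$, the matrix $1+\zeta\K$ has a bounded
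inverse. Let $\K_w=\K(1+\zeta\K)^{-1}$. Expanding
$\K_wX\K_{w'}=(1-\zeta\K_w)\K X\K(1-\zeta'\K_{w'})$ we find, for the same $X$,
\begin{equation}\label{KXK}
 \|\K_wX\K_{w'}\|_{\HS}+N|\av{\K_wX\K_{w'}}|=o(1).
\end{equation}

The subspaces at time $s_*$ arise from those of $(x,y)$ by the matrices
$1+\theta E_{22}J$ and $1-\theta E_{11}J$, where $E_{ii}$ are matrix units. By
(\ref{shift}) they are carried to the subspaces of $(x_w,y)$ by
\[
 \gamma_1=(1-2iwJ\Pi/N)(1+\theta E_{22}J)^{-1},\qquad
 \gamma_2=(1-\theta E_{11}J)^{-1}.
\]
Write $\gamma_{1,2}=\gamma(1\pm\Y)$. Then $\gamma=1+O(r/N)$ and
$\Y=J(\zeta+X)/N$ with $X=-iw(\Pi-\frac12)+o(1)$. We have
$Q_w=\gamma Q'\gamma^{-1}$ with $Q'$ from (\ref{moebius}). Now
\[
 J^{-1}(1+\Y Q)J=(1+X\K_w)(1+\zeta\K)
\]
has a bounded inverse, because $(X\K_w)^2=o(1)$. For $\K'=Q'J/N$, equations
(\ref{moebius}) and (\ref{KXK}) give $\|\K'-\K_w\|_{\HS}=o(1)$. From
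$\K'-\K=\Y J/N-\K'(\zeta+X)\K$ we then get
\begin{equation}\label{trace}
 \Tr(\K'-\K)=-\zeta\Tr\K_w\K+o(1)=\Tr(\K_w-\K)+o(1)=O(1).
\end{equation}
For $Y=Y_\pm$, the second form of (\ref{moebius}) gives
\[
 r\tr Y\av{Q'-Q}=r\tr\Y\av{Y-QYQ}
 -\frac rN\Tr QY(\Y-Q\Y Q)(1+\Y Q)^{-1}\Y .
\]
The first term and the part containing $QYQ$ are $o(1)$ by (\ref{small}), since
$|\Y|\lesssim r/N$ and $\|\Y Q\|_{\HS}\lesssim1$. The remaining part is
$O(g_0^{-3/2})$, since $Q$ has trace norm $O(N^{3/2}/r)$. Thus
$r\tr Y_\pm\av{Q'-\sigma_3}=o(1)$. This means that for some number $\kappa$
\[
 \av{Q'}=\sigma_3+\kappa J/r^2+\text{(an off-diagonal matrix of size $o(1/r)$)}.
\]
By (\ref{trace}), $2\kappa=\tr J\av W+\Tr(\K_w-\K)+o(1)$ is bounded. By
(\ref{Fdef}), $F(w)=i(1+\kappa)+o(1)$. Since
$r^2(\tr\av{Q'}^2-2)=4\kappa+2\kappa^2+o(1)$, the first formula of the lemma
follows.

Furthermore $F(w)-\frac i2\Tr\K_w$ is analytic and constant up to $o(1)$. As
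$\K_w-\K_{w'}=\frac i2(w-w')\K_w\K_{w'}$, this gives
$F[w,w']=-\frac14\Tr\K_w\K_{w'}+o(1)$. On the other hand
$\Tr V_wV_{w'}=\frac12\sum_\sigma\Tr Q'(w)\sigma Q'(w')\sigma$, where $\sigma$ runs
over $1$ and a triple of Pauli matrices. Choose the triple to contain $J/r$. For
the other three values of $\sigma$ the matrix $J\sigma$ is traceless, and
(\ref{KXK}) applies. So
$r^2N^{-2}\Tr V_wV_{w'}=\frac12\Tr\K_w\K_{w'}+o(1)$, and the lemma is proved.

\medskip
Since $n_*$ is arbitrary, the lemma and (\ref{cutoff}) show that the Nevanlinna
functions $F$ form a tight sequence. Let $\psi$ be a smooth compactly supported
function of finitely many values $F(w_j)$. We list the conjugate points among the
$w_j$ and use Wirtinger derivatives. By (\ref{factor}), $F(w)+\partial_w\Phi_w$
does not depend on $U$. We insert (\ref{laplace}) and the lemma into
\[
 \frac{2r^2}{N^2}\sum_i\E\,D_i\bigl(\chi\,\psi\,D_i\Phi_w\bigr)=0 .
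\]
On the support of $\psi$, the Nevanlinna function $F$ is locally bounded by
constants independent of $n_*$. So is $(r/N)\|V_w\|_{\HS}$, up to $o(1)$, because
$V_w=-2[UBU^{-1},(H-z)^{-1}]=-V_{\bar w}^*$. By (\ref{cutoff}), dropping the
derivative of $\chi$ and then $\chi$ itself costs $O(n_*^{-1/4})+o(1)$. Letting
first $g$ and then $n_*$ tend to infinity, we find for every limit point $F$
\begin{equation}\label{loop}
 \E\Bigl[\bigl(\varsigma F'(w)+F(w)^2+1\bigr)\psi
 +(1+|\varsigma|)\sum_j\frac{\partial\psi}{\partial F(w_j)}\,
 \partial_{w_j}F[w,w_j]\Bigr]=0 .
\end{equation}

As in \cite{BMP}, moments follow from the equation itself. Take $w=i$,
$u=|F(i)|^2$ and $\psi=F(-i)^2(1+u)^\nu\chi_0(u/M)$. The derivatives of $F$ which
occur in (\ref{loop}) are bounded by $|F(i)|$. For $M\to\infty$ we obtain
$\E\,u^2(1+u)^\nu\le C_\nu\,\E(1+u)^{\nu+3/2}$. Starting with $\nu=-3/2$, all
moments are finite by induction. By dominated convergence (\ref{loop}) extends to
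polynomials $\psi$. For $\beta=1,2$ it is (\ref{BHeq}). For $\beta=4$ it is
(\ref{BHeq}) for the function $F(2w)$, whose measure counts each Kramers pair
once. This proves the sufficiency in Theorem~\ref{main}.

\subsection{The number of levels}

To prove Theorem~\ref{clt} we use the flow with $n_*=(\log g)^{1/4}$. Then
$\tau>s_*$ with probability tending to one, and we work on this event.

First we relate $\N(E)$ to $\Phi(s_*)$, where $\Phi$ is the branch obtained by
continuity from $t=0$. Continue the path from $s_*$ by the pairs
$\rho(x+c)-c$, $\rho(y-c)+c$ with $t_*\le\rho<1$. Along the whole path the spectra
lie inside the circles (\ref{circle}). The pairs therefore correspond to matrices
$A',B'$ with negative imaginary parts in place of $A$ and $UBU^{-1}$. As in
(\ref{factor}), $\Phi-\Tr\log(A'+B'-E)$ is deterministic. By the previous
subsection, $E$ is not a level with probability tending to one. In that case
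$\im\Phi$ tends, as $\rho\to1$, to $-\pi(N/N')\N(E)$ plus a deterministic number.

On this last part of the path $e^\Phi=r^{2N}\prod_j(1-\rho\zeta_j)$, where the
$\zeta_j$ are the eigenvalues of the unitary matrix
$r^{-2}\operatorname{diag}(x+c,y-c)(c\sigma_3+\sigma_1)$. Put
$\xi_j=\theta\zeta_j/(1-t_*\zeta_j)$, so that $|\xi_j|\le1$. Differentiation at
$\rho=t_*$ gives $\sum\xi_j=n_*(2k+cp-cq)/t_*=O(n_*)$. Since
$|\xi_j|^2\le\theta+2t_*\re\xi_j$, also $\sum|\xi_j|^2=O(n_*)$. So on this part
$\im\Phi$ changes by $\sum\arg(1-\xi_j)=O(n_*)$.

It remains to study $\im\Phi(s_*)$ by (\ref{dPhi}). The initial value is $O(n_*)$
in $L^2$. The term $N\tr\av W^2=O(\lambda n^{-1/2})$ has a bounded integral. The
other drift term is $\frac\varsigma4\im\av{V^2}$. With $\re V=(V+V^*)/2$, the
quadratic variation is $\frac12(1+|\varsigma|)\|\re V\|_2^2\,ds$. We distinguish
three ranges.

For $\eps\ge1/2$, (\ref{apriori}) gives
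$\|V\|_2^2\le2\|W\|_2^2\lesssim\lambda-1+\lambda n^{-3/4}$. So the drift and the
quadratic variation have bounded integrals.

For $\Delta\le\eps\le1/2$ we have $|b|\ge1/2$ and $|a-1/b|\le2\Delta$. Let
$\widetilde G$ belong to the pair $(x_s^*/b,\,by_s^*)$. Its blocks
$11,12,21,22$ are $G_{22}^*$, $bG_{12}^*$, $G_{21}^*/b$, $G_{11}^*$. Write
$[M]_i=\|G_{i\cdot}^*MG_{i\cdot}\|_2$, where $G_{i\cdot}$ is a block row of $G$.
The resolvent identity gives
\[
 \|\re V\|_2\lesssim\|G-\widetilde G\|_2
 \lesssim[x_s-x_s^*/b]_1+[y_s-by_s^*]_2 .
\]
For $P=(1+Q)/2=\binom1{x_s}G_{1\cdot}\sigma_3$, the vanishing of the forms
$J_s\mp\eps$ implies $P^*(J_s-\eps)=(J_s-\eps Q^*)(1-P)$. We apply this to
$\binom0{tf_j}G_{1\cdot}\sigma_3$, whose image under $1-P$ is $Z_j/2$. By the
unitarity in (\ref{ward}),
\[
 t\,[(x+c)^*f_j]_1=\tfrac r2\|Z_j\|_2\qquad(j=0,1),
\]
and likewise for $y$. Here $(x+c)^*f_1=r^2(x-ax^*)$ and $(x+c)^*f_0=1-cx^*$. Also
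$[M]_i\lesssim r\lambda^{3/2}\|M\|$ for every $M$. Proposition~\ref{flow} now gives
\[
 [x-ax^*]_1+[y-by^*]_2\prec\lambda\sqrt\Delta,\qquad [x^*]_1\prec\lambda^{3/2},
\]
where for $c\le1$ the last bound follows from $\|x\|\le3$. Since $rd\lesssim\Delta$
and $\lambda\Delta\lesssim1$, we conclude that $\|\re V\|_2\prec\lambda\sqrt\Delta$
and
\[
 |\im\av{V^2}|\le2\|\re V\|_2\|V\|_2\prec\lambda^{3/2}\sqrt\Delta .
\]
Again both integrals are $O(1)$ in expectation.

For $\eps\le\min(\Delta,1/2)$ put $\delta=\sqrt{\lambda/\Delta}$. By (\ref{eth}),
\[
 \|QY_\pm Q\|_2\prec r\sqrt\lambda\,\delta,\qquad
 |(\mathcal B'-1)Y_\pm|\prec\delta,\qquad
 r|(\mathcal B'-1)\sigma_3|\prec\lambda n^{-1/8}+1 .
\]
The traces of the maps $\mathcal B'$ and $\mathcal B$ are $\av{V^2}$ and
$\av{V^*V}$. In the basis $1,Y_+,Y_-,\sigma_3$ the coordinates of a matrix $M$ are
$\frac12\tr M$, $M_{12}$, $M_{21}$, $\frac12\tr JM$. As $\mathcal B'1=1$, we get
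$\av{V^2}\prec\delta+\lambda n^{-1/8}$.

Next we multiply (\ref{ward}) on the right by $YQ$, for $Y=1,Y_\pm$, and use
$J_s=\alpha J/t_*+O(\eps)$. This gives $|(\mathcal B+1)JY|\prec r\delta$. By
(\ref{span}), $|\mathcal BX|\prec\delta|X|$ for traceless $X$. With
(\ref{apriori}) we get $\av{V^*V}-2\lambda\prec\delta+\lambda n^{-3/4}$. Hence
$\|\re V\|_2^2-\lambda\prec\delta+\lambda n^{-1/8}$. The right side has a bounded
integral over this range, while $\int\lambda\,ds=\log(g/n_*)+O(1)$.

Altogether $\im\Phi(s_*)$ is, up to $O(n_*)$ in probability, the final value of a
continuous martingale whose quadratic variation divided by $\log g$ converges in
probability to $\frac12(1+|\varsigma|)$. The martingale central limit theorem now
proves Theorem~\ref{clt}, since $\frac12(1+|\varsigma|)(N'/N)^2=1/\beta$.

\subsection{Necessity}

We need two deterministic lemmas. The first says that a large value of $g$ is
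stable. The second produces a saddle point by a change of small rank.

\begin{lemma}\label{stable}
Let $g\to\infty$. Delete or change $o(g)$ eigenvalues of $A$ and $B$, keeping
their sizes equal, and shift $E$ by $o(g)/(N\im m)$. Then the new value of $g$ is
$g(1+o(1))$.
\end{lemma}

Mark the new objects by a tilde. On a hyperbolic ball of fixed radius about
$\omega_1$, the Schwarz--Pick lemma gives $|m_A|\asymp|m|$, and we have
$\tilde m_A-m_A=o(g)/(N\Gamma_1)=o(|m|)$. Since $\im m\ge|m|^2\Gamma_1$, it follows
that $\tilde h_A-h_A=o(\Delta)\Gamma_2$ there. The same holds for $B$ with the
indices exchanged. Map $\C_+$ to the unit disc with $\omega_1\mapsto0$. Then
$\Psi=h_B\circ h_A$ satisfies $\widetilde\Psi-\Psi=o(\Delta)$ on a fixed disc
about $0$. By the Schwarz lemma, $\zeta-\Psi(\zeta)=\zeta h(\zeta)$ with
$\re h\ge0$. Hence $h(\zeta)=h(0)(1+O(|\zeta|))$, and $|h(0)|=\Delta$. By
Rouch\'e's theorem $\widetilde\Psi$ has a fixed point at distance $o(1)$ from $0$,
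and there $|1-\widetilde\Psi'|=\Delta(1+o(1))$. Thus
$\tilde\omega_j-\omega_j=o(\Gamma_j)$, and every factor of (\ref{g}) changes by a
factor $1+o(1)$. This proves the lemma.

\begin{lemma}\label{enlarge}
Suppose that $A,B$ are not scalars and
$E\notin\operatorname{spec}A+\operatorname{spec}B$. Let $K>0$ be a multiple of $6$.
One can append $K$ eigenvalues to each of $A$ and $B$, with even multiplicities,
so that $g\ge K/2$.
\end{lemma}

Let $w_\zeta(e)=(e-\zeta)/(e-\bar\zeta)$. With $\zeta_1=\omega_1$ and
$\zeta_2=E-\bar\omega_2$, equations (\ref{saddle}) read
\[
 w_{\zeta_1}(\zeta_2)=\av{w_{\zeta_1}(A)},\qquad
 w_{\zeta_2}(\zeta_1)=\av{w_{\zeta_2}(E-B)} .
\]
Put $\rho=N/(N+K)$ and $\varphi_A(\zeta)=w_\zeta^{-1}(\rho\av{w_\zeta(A)})$. This
map moves points by a hyperbolic distance of at most $D=\log\frac{1+\rho}{1-\rho}$.

Let $\zeta$ tend to a boundary point $\xi\in\mathbb R\cup\{\infty\}$, and rotate
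the disc so that $w_\zeta(i)\to1$. Then $w_\zeta(e)\to1$ for all real $e\ne\xi$.
The map $\varphi_A$ changes the distance from $i$ by
\[
 \log\frac{|1-w|^2}{1-|w|^2}+o(1),\qquad w=\rho\av{w_\zeta(A)} .
\]
This tends to $-D$ if $\xi\notin\operatorname{spec}A$. In every case its upper
limit is less than $D$, because $A$ has an eigenvalue different from $\xi$. The
spectra of $A$ and $E-B$ are disjoint. So $\varphi_{E-B}\circ\varphi_A$ decreases
the distance from $i$ outside a compact set, and it maps a large closed ball into
itself. By Brouwer's theorem it has a fixed point $\zeta_1$. Let
$\zeta_2=\varphi_A(\zeta_1)$.

Append to $A$ three real eigenvalues of multiplicity $K/3$ whose images under
$w_{\zeta_1}$ form an equilateral triangle. Do the same for $E-B$ and $\zeta_2$.
Then $\zeta_1,\zeta_2$ give a saddle point of the enlarged pair. For this pair
$(x+c)/r$ is a phase times $w_{\zeta_1}(A)^*$, and $f_1/r^2$ is a monic quadratic
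polynomial in it. The mean square of such a polynomial over an equilateral
triangle on the unit circle is at least one. By (\ref{f}),
$K\le r^{-4}\|f_1\|_{\HS}^2\le2g$, as claimed.

\medskip
Now suppose that the point process in Theorem~\ref{main} converges to $\Sine$. We
rescale so that $\eta=1$ and $E=0$. Eventually $A$ and $B$ are not scalars, since
the limit is random. Two scales which both give $\Sine$ at the same energy have
ratio tending to one, as one sees from the distance to the nearest level. By the
sufficiency it is thus enough to show that $g\to\infty$. Assume instead that $g$
stays bounded along a subsequence.

Let $L\to\infty$ so slowly that the levels seen from $L$ also converge to $\Sine$,
and that $(\N(L)-\N(0))/\sqrt{\log L}$, after centering, converges to a Gaussian
of variance $2/(\beta\pi^2)$. These properties persist if $0,L$ are replaced by
sufficiently close energies $E_1,E_2$ outside
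$\operatorname{spec}A+\operatorname{spec}B$. Choose $K\to\infty$ with
$K=o(\sqrt{\log L})$. Lemma~\ref{enlarge} gives an enlarged pair for each $E_i$,
with a value $g_i\ge K/2$.

We claim that $g_i=O(K+|E_i|)$. Otherwise $K+|E_i|=o(g_i)$ along a subsequence. By
Lemma~\ref{stable}, the original pair then has the value $g_i(1+o(1))$ at $E_i$.
The sufficiency and the comparison of scales show that $N'\im m\to1$ at $E_i$. A
second application of Lemma~\ref{stable} moves the energy to $0$ and gives
$g\to\infty$, contrary to our assumption.

A Haar matrix of size $N+K$ can be written as $U'(U\oplus1)$, where $U$ is Haar
distributed of size $N$ and $U'-1$ has rank at most $2K$. So the enlargement
changes $\N(E_i)$ by $O(K)$. We apply Theorem~\ref{clt} to the enlarged pairs. We
have $\log g_1=o(\log L)$ and $\log g_2\le\log L+O(1)$. Along a subsequence,
$(\N(E_2)-\N(E_1))/\sqrt{\log L}$ therefore converges after centering to a
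Gaussian of variance at most $1/(\beta\pi^2)$. This is half of the required value.
The contradiction completes the proof of Theorem~\ref{main}.

\subsection{The two special cases}

In case (i) of Corollary~\ref{cor}, the map $h_B\circ h_A$ converges locally
uniformly to a map with a fixed point in $\C_+$. The derivative there is the value
of $ab$ for the limiting measures. By (\ref{f}), $|a|=1$ forces $f_1=0$, so that
the first measure has at most two points in its support, and similarly for $b$.
Hence $|ab|<1$. By Rouch\'e's theorem the saddle points exist and converge, and
$g\asymp N$.

In case (ii), $h_B\to E$ locally uniformly, and
\[
 N\im h_B(\omega)=\frac{\im\omega}{2N|m_B(\omega)|^2}
 \sum_{i,j}\Bigl|\frac1{b_i-\omega}-\frac1{b_j-\omega}\Bigr|^2\asymp\mathfrak h
\]
for $\omega$ in compact sets. For the lower bound one keeps the indices with
$|b_i|\le1$. For the upper bound one compares each term with $1/(t-\omega)$. If
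$\mathfrak h\to\infty$, then $h_A\circ h_B\to-1/m_0$ locally uniformly. So there is
a saddle point with $\omega_2\to-1/m_0$, $m\to m_0$ and $\Delta\to1$, and
$g\asymp\mathfrak h\to\infty$.

Conversely, suppose that $g\to\infty$ while $\mathfrak h$ is bounded along a
subsequence. Replace $K$ eigenvalues of $B$ by $1$, where $K\to\infty$ and
$K=o(g)$. The new value of $\mathfrak h$ is of order $K$, and by the previous
paragraph so is the new value of $g$. This contradicts Lemma~\ref{stable}, and the
corollary follows from Theorem~\ref{main}.

\end{document}
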